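# Consensus and oligarchy in mixtures of multilayer stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we ask whether the partition returned by the mixture of multilayer Stochastic Block Models of De Santiago, Szafranski and Ambroise is a consensus of its inputs. The inputs are the co-membership matrices of $V$ noisy partitions, each carrying a signal of small strength $\theta$. We prove that recovery of the true clusters has a sharp threshold in $V\theta^4$. For balanced designs with $L$ clusters per view and $L^r$ true clusters, the threshold is $2r\,h(1/L)$, where $h$ is the binary entropy. Above it, almost every individual is correctly classified. Below it, the output is exactly the intersection of $r$ input partitions and is no better than chance. This can happen with the correct numbers of clusters and components. The cause is the mixture over views: a lower bound on the size of its components reduces the number of views required from order $\theta^{-4}$ to the optimal order $\theta^{-2}$.

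## 1. Introduction

A large jury of weakly informed voters can be very reliable. Consensus clustering applies this idea to partitions: each source of information, or *view*, is clustered separately, and the results are combined.

De Santiago et al. (2024) proposed a model for this task, called *mimi-SBM*. Each partition is encoded by its co-membership matrix, and a mixture of multilayer Stochastic Block Models (SBM) is fitted to these matrices. The model groups the views into components and the individuals into clusters shared by all views. These clusters are reported as the consensus.

The likelihood treats the $N(N-1)/2$ entries of a co-membership matrix as conditionally independent, although $N$ labels determine them. It can therefore gain a great deal by reproducing one view perfectly, errors included. This raises a question: *when does mimi-SBM aggregate its views, and when does it copy a few of them?*

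**Contribution.** We answer this question for the label-switching noise that De Santiago et al. study by simulation. The results concern global optima of their exact ICL and variational criteria, as well as the exact posterior.

- For balanced designs, we find the exact threshold and determine the output on both sides (Theorem 1). Below it, a few views dictate the cluster of every individual. We call this an *oligarchy*.
- For arbitrary proportions and arbitrary links between local and true clusters, there is a sharp threshold at the same scale (Theorem 2).
- Model selection does not remove the problem (Proposition 1 and Corollary 1). Forbidding small components does, and gives consistency whenever any method can (Theorem 3).

**Organization of the paper.** We first review related work. We then describe the data and the estimators, state the thresholds, and discuss model selection. The proofs are in the appendices.

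## 2. Background

### 2.1 Consensus clustering

Averaging co-membership matrices is a standard way to combine partitions (Fred and Jain, 2005). Topchy et al. (2004) and Jain (2016) prove jury theorems, in which the consensus approaches the truth as the number of inputs grows.

The closest work is that of Zhou et al. (2023). They observe random perturbations of a single partition, determine the optimal misclassification rate, and attain it by spectral aggregation and local refinement. In that setting the benchmark order $\theta^{-2}$ comes from their work. None of these procedures learns a grouping of the views.

Oligarchies are known in axiomatic consensus theory. A rule that respects unanimity and treats each pair of individuals independently must return the intersection of a fixed set of inputs (Mirkin, 1975; Fishburn and Rubinstein, 1986). We borrow the term, although here the oligarchy is chosen by a likelihood.

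### 2.2 Block models for multiview clustering

**Multilayer SBM.** Han et al. (2015) and Paul and Chen (2016) establish consistency of likelihood methods. Arts (2025) treats model selection, and Lyu et al. (2023) the clustering of layers. Cohen-Addad et al. (2024) analyze late fusion when each view sees a random coarsening of the clusters. In these models the observed edges are conditionally independent, which fails for noisy co-membership matrices. To our knowledge, the behavior of mimi-SBM on such matrices has only been studied by simulation.

**Information inequalities.** Our problem reduces to deciding what a variable with $K$ values should remember about many independent sources. Courtade and Kumar (2014) study related questions for Boolean functions, where copying one coordinate is the proved or conjectured optimum. One of our steps, inequality (6), is equivalent to the contraction bound of Gu and Polyanskiy (2020) for the coloring channel. We include a proof because we need its equality cases. Another step is a reverse Pinsker inequality (see Binette, 2019).

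## 3. Mixture of multilayer SBM on co-membership matrices

We write $[n]=\{1,\dots,n\}$, $h(t)=-t\log t-(1-t)\log(1-t)$ and $h_L=h(1/L)$. Logarithms are natural.

**Latent structures.** Individuals $i\in[N]$ have clusters $Z_i\in[K]$ drawn from $\boldsymbol\pi$. Views $v\in[V]$ have components $W_v\in[Q_0]$ drawn from $\boldsymbol\rho$. All draws are independent and all proportions are positive. Component $s$ merges the true clusters into $L\ge2$ local clusters through a surjection $\sigma_s:[K]\to[L]$. Any two true clusters are separated by some $\sigma_s$. We call $(\boldsymbol\pi,\boldsymbol\rho,(\sigma_s))$ the *design*.

**Observations.** Independently for each $(i,v)$, the label $X_{iv}$ equals $\sigma_{W_v}(Z_i)$ with probability $1-p$, and is otherwise uniform among the other labels. Equivalently,
$$\mathbb P(X_{iv}=x\mid \mathbf Z,\mathbf W)=\frac{1-\theta}{L}+\theta\,\mathbb 1\{x=\sigma_{W_v}(Z_i)\},\qquad \theta=1-\frac{pL}{L-1}.$$
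We observe $A_{ijv}=\mathbb 1\{X_{iv}=X_{jv}\}$.

This is the simulation scheme of De Santiago et al., with two differences. All views have the same number of local clusters. We also omit their final flipping of 1% of the entries, so each layer is a genuine co-membership matrix.

### 3.1 Estimators

We fit $K$ clusters and $Q$ components, allowing empty ones. For $z\in[K]^N$ and $w\in[Q]^V$, let
$$\ell(z,w)=\max_{\boldsymbol\alpha}\sum_{i<j}\sum_v\Big[A_{ijv}\log\alpha_{z_iz_jw_v}+(1-A_{ijv})\log(1-\alpha_{z_iz_jw_v})\Big],$$
where $\alpha_{kls}=\alpha_{lks}$. The exact Integrated Completed Likelihood (ICL) is $\log\mathbb P(\mathbf A,z,w)$ under mimi-SBM with its Jeffreys priors. The ILvb criterion is the evidence lower bound (ELBO), maximized over mean-field distributions.

Throughout the paper we make three assumptions.

- $\mathcal A1$: the design and $Q$ are fixed.
- $\mathcal A2$: $V\to\infty$ and $V=O(N)$.
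- $\mathcal A3$: $\theta\to0$.

An estimator $(\hat z,\hat w)$ is a *global fit* if $\max\ell-\ell(\hat z,\hat w)=O_{\mathbb P}(N)$.

**Proposition 1 (Examples of global fits).** *A maximizer of the exact ICL, a draw from the posterior, and a draw from an ELBO-maximizing mean-field distribution are global fits. This remains true if the number of components is first selected in $[Q]$ by the exact ICL or by ILvb.*

**Proof.** See Appendix A.1. ∎

We measure performance by the misclassification rate
$$\operatorname{err}(z)=\min_\varsigma \frac1N\#\{i:\varsigma(z_i)\ne Z_i\},$$
where $\varsigma$ ranges over the permutations of $[K]$.

### 3.2 Balanced designs

Put $\Delta_s(k,l)=\mathbb 1\{\sigma_s(k)=\sigma_s(l)\}-1/L$. A design is *balanced* if $\boldsymbol\pi$ is uniform, every $\sigma_s$ is $(K/L)$-to-one, and all pairs of distinct clusters have the same probability of being merged by a random view. Counting pairs then gives
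$$\sum_s\rho_s\Delta_s(k,l)=\frac{L-1}{L}\cdot\frac{K\,\mathbb 1\{k=l\}-1}{K-1}.\tag{1}$$

Examples are noisy copies of a single partition with equal proportions ($K=L$, $Q_0=1$), and views that merge the clusters into $L$ equal groups uniformly at random.

## 4. Consensus or oligarchy

### 4.1 The exact threshold

The *meet* of views $v_1,\dots,v_r$ is the partition in which two individuals are together exactly when they are together in all $r$ views.

**Theorem 1.** *Consider a balanced design with $K=L^r$ for an integer $r\geq1$, and let $Q\ge\max(Q_0,r+1)$. Suppose that $V\theta^4\to\lambda\in[0,\infty]$. Every global fit satisfies the following.*

1. *If $\lambda<2rh_L$, then with probability tending to one, the partition $\hat z$ is exactly the meet of $r$ views, each alone in its component of $\hat w$. Moreover, $\operatorname{err}(\hat z)\to1-1/K$ in probability.*
2. *If $\lambda>2rh_L$, then $\operatorname{err}(\hat z)\to0$ in probability.*

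*The statements about $\hat z$ also hold for the most probable labels under an ELBO-maximizing mean-field distribution.*

**Proof.** See Appendix C. ∎

The constant has a simple interpretation. Relative to a structureless model, the true clusters gain about $\theta^4/2$ in log-likelihood per pair and per view. Copying a view gains $h_L$ per pair, and $L^r$ clusters can copy $r$ views. The proof shows that no compromise between these two strategies does better.

When $r\ge2$, the theorem covers the correct choice $Q=Q_0$. Indeed, the matrix in (1) has rank $K-1$ and each $\Delta_s$ has rank $L-1$, so $Q_0\ge(L^r-1)/(L-1)\ge r+1$.

**Example.** Take $K=L=2$ and $p=0.4$, so that each view labels an individual correctly with probability 0.6. The threshold formula gives about 866 views. With 500 views, a majority vote on aligned labels errs with probability at most $0.96^{250}<4\cdot10^{-5}$. Yet as $N\to\infty$, the true partition gains about $0.40$ per pair, while a copy of one view gains at least $\log2\approx0.69$.

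### 4.2 General designs

**Theorem 2.** *For every design and every $Q\ge2$, there is $\lambda_c\in(0,\infty)$ with the following property. Suppose that $V\theta^4\to\lambda\in[0,\infty]$, and let $(\hat z,\hat w)$ be a global fit.*

1. *If $\lambda<\lambda_c$, there is $c>0$ such that $\mathbb P(\operatorname{err}(\hat z)\ge c)\to1$.*
2. *If $\lambda>\lambda_c$, then $\operatorname{err}(\hat z)\to0$ in probability.*

**Proof.** See Appendix D.1, where (11) gives a variational formula for $\lambda_c$. ∎

## 5. Model selection

By Proposition 1, selecting the number of components leaves both theorems unchanged. If the number of clusters is also selected, the search runs to its boundary.

**Corollary 1.** *Suppose that $V\theta^4\to\lambda<\infty$. Select the numbers of clusters and components on a fixed grid $[K_{\max}]\times[Q_{\max}]$, by the exact ICL or by ILvb. With probability tending to one, $\hat K=K_{\max}$ or $\hat Q=Q_{\max}$.*

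**Proof.** See Appendix D.2. ∎

The oligarchy relies on components with very few views, which suggests a remedy.

**Theorem 3.** *Consider any design and any $Q\ge1$.*

1. *Let $1\le m\le V$, where $m$ may vary. Restrict $w$ so that each nonempty component contains at least $m$ views. If $mV\theta^4\to\infty$, every global fit of this restricted problem has $\operatorname{err}(\hat z)\to0$ in probability.*
2. *If $V\theta^2$ is bounded, there is $c>0$ such that every estimator satisfies $\mathbb P(\operatorname{err}(\hat z)\ge c)\to1$.*

**Proof.** See Appendix D.3. ∎

With $m$ proportional to $V$, the first condition becomes $V\theta^2\to\infty$, which is optimal by the second statement. The case $m=V$ is the ordinary multilayer SBM. For instance, take $\theta=V^{-1/3}$ in Theorem 1. The ordinary multilayer SBM is then consistent, while the unrestricted mixture performs at chance level.

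## Conclusion

On weakly informative partitions, mimi-SBM needs order $\theta^{-4}$ views to reach a consensus, the square of the optimal order. In the balanced designs of Theorem 1, it passes directly from copying a few inputs to recovering the truth. Requiring each component to contain a fixed fraction of the views restores the optimal order.

These results concern global optima, and a variational EM run may stop elsewhere. The critical case $\lambda=\lambda_c$ and views with unequal numbers of clusters remain open.

## Appendix A. The limiting problem

The letters $c$ and $C$ denote positive constants that do not depend on $N$, $V$ or the labels. Apart from the statements about $\operatorname{err}$, this appendix holds for any fixed number of fitted clusters.

### A.1 Proof of Proposition 1

By Stirling's formula, the Beta integrals in the ICL contribute $\ell(z,w)+O(\log(NV))$ and the Dirichlet integrals contribute $O(N+V)$. Thus $|\mathrm{ICL}-\ell|\le CN$ uniformly, which proves the first claim.

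For any distribution $q$ of labels and parameters,
$$\mathrm{ELBO}(q)=\mathbb E_q\log\mathbb P(\mathbf A\mid z,w,\boldsymbol\alpha)-\mathrm{KL}(q\,\|\,\text{prior})\le\mathbb E_q\,\ell(z,w).$$
A point mass at $(z,w)$, combined with the conditional posterior of the parameters, is a mean-field distribution whose ELBO is $\mathrm{ICL}(z,w)$. Hence the mean-field optimum satisfies $\mathbb E_q[\max\ell-\ell]\le CN$. So does the posterior, which maximizes the ELBO over all $q$. Markov's inequality gives the other two claims.

Both maximized criteria are therefore $\max\ell+O(N)$. Labels using fewer than $Q$ components also belong to $[Q]^V$, so selecting the number of components loses at most $O(N)$ in $\max\ell$. ∎

### A.2 Regular data

With $e_x$ the standard basis of $\mathbb R^L$, put
$$\xi_{iv}=e_{X_{iv}}-\mathbf 1/L,\qquad \zeta_{iv}=e_{\sigma_{W_v}(Z_i)}-\mathbf 1/L,\qquad \eta_{iv}=\xi_{iv}-\theta\zeta_{iv}.$$
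Then $A_{ijv}-1/L=\langle\xi_{iv},\xi_{jv}\rangle$. Given $(\mathbf Z,\mathbf W)$, the vectors $\eta_{iv}$ are independent, centered and bounded. We regard $\eta$ and $\zeta$ as $N\times VL$ matrices.

With probability tending to one, the data are *regular* in the following sense.

- **R1.** $\|\eta\|_{\rm op}^2\le CN$.
- **R2.** The proportion of views with $W_v=s$ is within $V^{-1/4}$ of $\rho_s$, for each $s$.
- **R3.** For every $n\ge1$ and all distinct $v_1,\dots,v_n$, the frequency of each value of $(Z_i,X_{iv_1},\dots,X_{iv_n})$ is within $2\sqrt{n\log V/N}$ of its probability given $\mathbf W$.

For R1, an $N\times V$ matrix with independent, centered, bounded entries has norm at most $C(\sqrt N+\sqrt V+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to each of the $L$ coordinates. R2 and R3 follow from Hoeffding's inequality. In particular, R3 fails with probability at most $\sum_{n\geq1}2K(VL)^nV^{-8n}=o(1)$.

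It therefore suffices to consider deterministic sequences of regular data and *near-maximizing* labels, meaning $\max\ell-\ell(z,w)=O(N)$. We pass to subsequences freely, since the arguments apply to any subsequence on which a conclusion would fail.

### A.3 Contribution of one component

For an array $B$ indexed by ordered pairs $i\ne j$, let $\operatorname{avg}B$ be its mean and $\|B\|^2$ its mean square. Let $\Pi_zB$ replace each entry by the mean over its block $\{(i,j):z_i=k,\ z_j=l\}$.

Let $\varphi(t)$ be the Kullback–Leibler divergence of $\mathcal B(1/L+t)$ from $\mathcal B(1/L)$, where $\mathcal B$ denotes the Bernoulli law. It is strictly convex, and throughout its domain
$$|\varphi(t)-\gamma t^2|\le C|t|^3,\qquad\gamma=\frac{L^2}{2(L-1)}.$$

For a set $F$ of $n$ views, define
$$B_F(i,j)=\frac1n\sum_{v\in F}\langle\xi_{iv},\xi_{jv}\rangle,\qquad D_F(i,j)=\frac1n\sum_{v\in F}\Delta_{W_v}(Z_i,Z_j),$$
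and $g(z,F)=n\operatorname{avg}\varphi(\Pi_zB_F)$. The maximizing $\boldsymbol\alpha$ consists of block means, so
$$\ell(z,w)=\ell_0+\binom N2G(z,w),\qquad G(z,w)=\sum_Fg(z,F).$$
Here $\ell_0$ is the log-likelihood at $\boldsymbol\alpha\equiv1/L$, and $F$ ranges over the nonempty components of $w$. Near-maximizing labels satisfy $G\ge\max G-O(1/N)$.

**Proposition 2 (Expansion of $g$).** *Uniformly in $z$ and $F$,*
$$\|\Pi_z(B_F-\theta^2D_F)\|\le C\left(\frac1n+\frac{|\theta|}{\sqrt n}\right),\tag{2}$$
$$\Big|g(z,F)-\gamma n\theta^4\|\Pi_zD_F\|^2\Big|\le C\left(n\theta^6+\sqrt n\,|\theta|^3+\theta^2+\frac1n\right).\tag{3}$$

**Proof.** The array $E=B_F-\theta^2D_F$ is the off-diagonal part of
$$n^{-1}\big[\eta_F\eta_F^T+\theta(\eta_F\zeta_F^T+\zeta_F\eta_F^T)\big],$$
where the subscript selects the columns of the views in $F$. Removing the diagonal at most doubles the operator norm. Since $\|\zeta_F\|_{\rm op}\le\sqrt{Nn}$, R1 gives $\|E\|_{\rm op}\le CN(1/n+|\theta|/\sqrt n)$.

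Let $N_k$ be the size of cluster $k$ of $z$. A nonempty block $(k,l)$ contains at least $N_kN_l/2$ pairs, and the sum of $E$ over it has absolute value at most $\sqrt{N_kN_l}\,\|E\|_{\rm op}$. Hence $\|\Pi_zE\|\le C\|E\|_{\rm op}/N$, which is (2).

For bounded $x,y$ with $x+y$ in the domain of $\varphi$,
$$|\varphi(x+y)-\gamma x^2|\le C(|x|^3+|xy|+y^2).$$
Apply this entrywise with $x=\theta^2\Pi_zD_F$ and $y=\Pi_zE$, and use (2), to obtain (3). ∎

### A.4 Configurations

A *configuration* consists of:

- independent variables $Z\sim\boldsymbol\pi$ and $X_1,\dots,X_M$ uniform on $[L]$, with $M\ge0$, and a variable $Y\in[K]$ coupled to them arbitrarily;
- a partition of $[M]$ into $Q_1\le Q-1$ nonempty sets, the *small components*;
- weights $a_{ts}\ge0$ for $t\in[Q-Q_1]$, with $\sum_ta_{ts}=\rho_s$, describing the *large components*.

Primes denote an independent copy of all the variables. Put $a_t=\sum_sa_{ts}$ and $D_t=\sum_s(a_{ts}/a_t)\Delta_s(Z,Z')$, omitting indices with $a_t=0$. Define
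$$S=S(Y,a)=\gamma\sum_ta_t\,\mathbb E\big[\mathbb E(D_t\mid Y,Y')^2\big],$$
$$R=\sum_{F\text{ small}}|F|\;\mathbb E\,\varphi\Big(\frac1{|F|}\sum_{v\in F}\mathbb P(X_v=X_v'\mid Y,Y')-\frac1L\Big).$$
Thus $S$ measures the gain from the signal and $R$ the gain from reproducing noise. Finally, let $\operatorname{err}(Y)=\min_\varsigma\mathbb P(\varsigma(Y)\ne Z)$.

**Proposition 3 (Limit of the criterion).** *Suppose that $V\theta^4\to\lambda<\infty$. Every sequence of labels has a subsequence converging to a configuration, with*
$$G(z,w)\to\lambda S+R,\qquad\operatorname{err}(z)\to\operatorname{err}(Y).\tag{4}$$
*Every configuration is the limit of some sequence of labels. Consequently, limits of near-maximizing labels maximize $\lambda S+R$.*

**Proof.** Pass to a subsequence on which each component has constant size or size tending to infinity. The nonempty components of constant size are the small ones. There are at most $Q-1$ of them because $V\to\infty$. Let $v_1,\dots,v_M$ be their views.

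Pass to a further subsequence on which the empirical law of $(Z_i,z_i,X_{iv_1},\dots,X_{iv_M})$ converges. By R3 and $\mathcal A3$, the limit $(Z,Y,X_1,\dots,X_M)$ has the required form. For the other components we may assume that $V^{-1}\#\{v:w_v=t,\ W_v=s\}\to a_{ts}$. R2 gives the constraint on the weights.

The gains of the small components converge to $R$, since $\varphi$ is continuous and bounded. For growing components, the error in (3) tends to zero and the main terms have total limit $\lambda S$. Blocks of vanishing proportion contribute nothing in either case. This proves (4).

Conversely, given a configuration, use the first $M$ views for its small components. Divide the individuals sharing each value of $(Z_i,X_{i1},\dots,X_{iM})$ according to the conditional law of $Y$, up to rounding. Divide the remaining views according to the weights. The same computation applies. ∎

## Appendix B. Bounds on the two gains

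Let $H$ and $I$ denote entropy and mutual information.

### B.1 One view

For $X$ uniform on $[L]$, put $J(X;Y)=\mathbb E\,\varphi\big(\mathbb P(X=X'\mid Y,Y')-1/L\big)$.

**Proposition 4 (Gain per unit of information).** *We have*
$$J(X;Y)\le\frac{h_L}{\log L}\,I(X;Y).$$
*If equality holds, then $X$ is independent of $Y$ or is a function of $Y$.*

**Proof.** Let $\mu=\mathbb P(X=\cdot\mid Y)$. Then $\mathbb P(X=X'\mid Y,Y')=\mathbb E(\mu_{X'}\mid Y,Y')$, and Jensen's inequality gives
$$J(X;Y)\le\mathbb E\,\frac1L\sum_x\varphi(\mu_x-1/L)=h_L-\mathbb E\,\frac1L\sum_xh(\mu_x).\tag{5}$$
It remains to show that every probability vector satisfies
$$\frac1L\sum_xh(\mu_x)\ge\frac{h_L}{\log L}\,H(\mu).\tag{6}$$

For $L=2$ this is an identity. For $L\ge3$, put
$$\kappa=\frac{(L-1)\log\frac L{L-1}}{\log L}\in(0,1),\qquad\psi(t)=\kappa t\log t-(1-t)\log(1-t).$$
Then (6) reads $\sum_x\psi(\mu_x)\ge0$. This sum vanishes at the vertices of the simplex.

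Consider a minimizer that is not a vertex. Its coordinates are positive because $\psi'(0+)=-\infty$, so all the $\psi'(\mu_x)$ are equal. The function $\psi$ is strictly convex up to $\kappa/(1+\kappa)$ and strictly concave afterwards. Two coordinates cannot lie beyond that point, since transferring mass between them would lower the sum. The coordinates in the convex range are equal. Hence, up to order, $\mu=(t,\frac{1-t}{L-1},\dots,\frac{1-t}{L-1})$.

Let $f(t)$ be the sum at this vector. Then $f(1/L)=f'(1/L)=f(1)=0$, and
$$f''(t)=\frac{\kappa(L-2+t)-(L-1)t}{t(1-t)(L-2+t)}.$$
So $f$ is strictly convex up to some $t_1\in(0,1)$ and strictly concave afterwards. We must have $t_1>1/L$, since otherwise $f(1)<0$. It follows that $f>0$ on $(0,1)\setminus\{1/L\}$. This proves (6). For $L\geq3$, equality holds only at the vertices and at the uniform vector.

Equality in (5) forces each possible value of $\mu$ to be constant on the support of every possible value of $\mu$. So equality in the proposition makes each value a vertex or uniform, also when $L=2$. If one value is uniform, all are, and $X$ is independent of $Y$. Otherwise $X$ is a function of $Y$. ∎

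### B.2 Small components

Write $X=(X_1,\dots,X_M)$. Convexity of $\varphi$, Proposition 4 and independence of the $X_v$ give
$$R\le\sum_vJ(X_v;Y)\le\frac{h_L}{\log L}\sum_vI(X_v;Y)\le\frac{h_L}{\log L}\,I(X;Y).\tag{7}$$

Let $f:[K]\to[K]$ be a Bayes rule for predicting $Z$ from $Y$, and let $\beta=\mathbb P(f(Y)\ne Z)$. If $\beta<\pi_{\min}$, then $f$ is onto and hence a permutation. So in all cases $\beta\ge\pi_{\min}\operatorname{err}(Y)$.

**Proposition 5 (Reproducing noise requires errors).** *Every configuration satisfies $R\le C\operatorname{err}(Y)$. If $\boldsymbol\pi$ is uniform, then*
$$I(X;Y)\le\frac{K\log K}{K-1}\,\beta.\tag{8}$$

**Proof.** Let $\nu=\mathbb P(Y=\cdot\mid X)$, so that $I(X;Y)\le\mathbb E\,\mathrm{KL}(\nu\|\boldsymbol\pi)$. Relabel $Y$ so that $\mathbb P(Y\ne Z)=\operatorname{err}(Y)$. Since $Z$ has law $\boldsymbol\pi$ given $X$,
$$\mathrm{KL}(\nu\|\boldsymbol\pi)\le\sum_y\frac{(\nu_y-\pi_y)^2}{\pi_y}\le\frac{\|\nu-\boldsymbol\pi\|_1}{\pi_{\min}}\le\frac{2\,\mathbb P(Y\ne Z\mid X)}{\pi_{\min}}.$$
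With (7), this proves the first claim.

Now let $\boldsymbol\pi$ be uniform. The function $t\log(Kt)$ is nonpositive on $[0,1/K]$ and lies below its chord on $[1/K,1]$. Therefore
$$\mathrm{KL}(\nu\|\boldsymbol\pi)\le\frac{K\log K}{K-1}\sum_y\Big(\nu_y-\frac1K\Big)_+=\frac{K\log K}{K-1}\sum_y\Big(\frac1K-\nu_y\Big)_+.$$
The probability $\mathbb P(Y=y,\ Z=f(y)\mid X)$ is at most $\nu_y$. It is also at most $1/K$, because $Z$ is independent of $X$. So the last sum is at most
$$\sum_{y\in[K]}\Big(\frac1K-\mathbb P(Y=y,\ Z=f(y)\mid X)\Big)=\mathbb P(f(Y)\ne Z\mid X).$$
Taking expectations gives (8). ∎

### B.3 Large components

**Proposition 6 (Errors lose signal).** *Every configuration satisfies*
$$S(Z,a)-S(Y,a)\ge c\operatorname{err}(Y).\tag{9}$$
*For a balanced design, $S\le\frac12\big(1-\frac{K\beta}{K-1}\big)$.*

**Proof.** Let $\tilde Z$ be a conditionally independent copy of $Z$ given $Y$. Then
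$$\mathbb P(Z=\tilde Z)=\mathbb E\sum_k\mathbb P(Z=k\mid Y)^2\le1-\beta.$$

Put $\bar D=\sum_s\rho_s\Delta_s$, so that $\sum_ta_tD_t=\bar D(Z,Z')$. By convexity of the variance, and then by conditioning also on $Z'$,
$$\begin{aligned}S(Z,a)-S(Y,a)&=\gamma\sum_ta_t\,\mathbb E\operatorname{Var}(D_t\mid Y,Y')\\&\ge\gamma\,\mathbb E\operatorname{Var}\big(\bar D(Z,Z')\mid Y,Z'\big)=\frac\gamma2\,\mathbb E\big(\bar D(Z,Z')-\bar D(\tilde Z,Z')\big)^2.\end{aligned}$$
On the event $Z'=Z\ne\tilde Z$, the last difference is at least $\rho_{\min}$, because some component separates $Z$ from $\tilde Z$. This event has probability at least $\pi_{\min}\beta\ge\pi_{\min}^2\operatorname{err}(Y)$, which proves (9).

In a balanced design, $\sigma_s(Z')$ is uniform. Jensen's inequality and (1) then give
$$S\le\gamma\sum_s\rho_s\,\mathbb E\big[\mathbb E(\Delta_s(Z,Z')\mid Y,Z')^2\big]=\frac\gamma L\sum_s\rho_s\,\mathbb E\,\Delta_s(Z,\tilde Z)=\frac{K\,\mathbb P(Z=\tilde Z)-1}{2(K-1)}.$$
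The second claim follows. ∎

## Appendix C. Proof of Theorem 1

The case $\lambda=\infty$ is Theorem 3 with $m=1$, proved in Appendix D.3. We assume here that $\lambda<\infty$.

### C.1 Optimal configurations

Put $\delta=K\beta/(K-1)\in[0,1]$. Since $\log K=r\log L$, inequalities (7) and (8) and Proposition 6 give
$$S\le\frac{1-\delta}2,\qquad R\le rh_L\delta,\qquad\lambda S+R\le(1-\delta)\frac\lambda2+\delta\,rh_L.\tag{10}$$

Both endpoint values are attained. Taking $Y=Z$ with the true components gives $\lambda/2$, and is allowed because $Q\ge Q_0$. Taking $Y=(X_1,\dots,X_r)$ with $r$ singleton components gives $rh_L$, and is allowed because $Q\ge r+1$.

If $\lambda>2rh_L$, every maximizer has $\delta=0$, so $\operatorname{err}(Y)=0$. Proposition 3 gives the second statement of the theorem.

If $\lambda<2rh_L$, every maximizer has $\delta=1$ and $R=rh_L$. Since $I(X;Y)\le\log K$, equality holds throughout (7). By Proposition 4, exactly $r$ of the $X_v$ are functions of $Y$, and each of the others is independent of $Y$. Those $r$ variables jointly take $K$ values, so $Y$ is in bijection with them. In particular, $Y$ is independent of $Z$ and $\operatorname{err}(Y)=1-1/K$.

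By strict convexity, equality in the first step of (7) forces the variables $\mathbb P(X_v=X_v'\mid Y,Y')$ to coincide within each small component. For the $r$ chosen views they are the distinct indicators $\mathbb 1\{X_v=X_v'\}$. For the other views they equal $1/L$. Thus each chosen view is alone in its component.

### C.2 The copy is exact

Let $\lambda<2rh_L$, and take near-maximizing labels $(z,w)$ converging to a configuration. Let $v_1,\dots,v_r$ be the chosen views. After identifying $[K]$ with $[L]^r$, the labels $z$ differ from
$$z^0_i=(X_{iv_1},\dots,X_{iv_r})$$
at $\varepsilon N$ individuals, where $\varepsilon\to0$. All cluster proportions tend to $1/K$. Suppose that $\varepsilon\ge1/N$ along a subsequence. We compare $G(z,w)$ with $G(z^0,w)$.

**The chosen views.** The labels $z^0$ predict each chosen view $v$ perfectly, so
$$g(z^0,\{v\})-g(z,\{v\})=\operatorname{avg}h(\Pi_zA_{\cdot\cdot v})\ge0.$$
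For some $b\le r$ and some cluster $k=(k_1,\dots,k_r)$ of $z$, the number of members with $X_{iv_b}\ne k_b$ lies between $\varepsilon N/(rK)$ and $\varepsilon N$. The proportion of zeros of $A_{\cdot\cdot v_b}$ in block $(k,k)$ then lies between $c\varepsilon$ and $C\varepsilon$. Hence the chosen views lose at least $c\,\varepsilon\log(1/\varepsilon)$ in total.

**The other components.** We show that $|g(z,F)-g(z^0,F)|\le C\varepsilon$ for every other component $F$. Let $n=|F|$.

Let $\bar t$ be the largest absolute block mean of $B_F$ under $z$ or $z^0$. Block proportions are bounded below and $n\theta^4\le C$, so (2) gives
$$\bar t\le C(\theta^2+1/n)\le C/\sqrt n.$$
Moreover, $\bar t\to0$. For a growing component this follows from the last bound. For a small one it follows because each of its $X_v$ is independent of $Y$.

A block $(k,l)$ containing a proportion $\omega$ of the pairs, with mean $y/\omega$, contributes $n\omega\varphi(y/\omega)$ to $g$. On the segment joining the two values of $(y,\omega)$, the ratio $y/\omega$ stays in $[-\bar t,\bar t]$. The partial derivatives of the contribution in $y$ and $\omega$ are therefore $O(n\bar t)=O(\sqrt n)$ and $O(n\bar t^{\,2})=O(1)$. Since $\omega$ changes by $O(\varepsilon)$, it suffices to prove that $ny$ changes by $O(\varepsilon\sqrt n)$.

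Put $u_{kv}=N^{-1}\sum_{i:z_i=k}\xi_{iv}$, and define $u^0_{kv}$ likewise from $z^0$. Then
$$ny=\frac N{N-1}\sum_{v\in F}\langle u_{kv},u_{lv}\rangle-\mathbb 1\{k=l\}\,\frac{n(1-1/L)N_k}{N(N-1)}.$$
The last term changes by $O(n\varepsilon/N)=O(\varepsilon)$. Let $U_v=\max_k(|u_{kv}|+|u^0_{kv}|)$. Since $|u_{kv}-u^0_{kv}|\le\min(\varepsilon,U_v)$, the first term changes by at most $C\sum_{v\in F}U_v\min(\varepsilon,U_v)$.

To bound $U_v$, write $\xi=\theta\zeta+\eta$. By R1, every set $T$ of individuals satisfies
$$\sum_v\Big|\frac1N\sum_{i\in T}\eta_{iv}\Big|^2\le C.$$
By R3, the empirical law of $(Z_i,z_i^0)$ is within $C\tau$ of uniform, where $\tau=|\theta|+\sqrt{\log V/N}$. As each $\sigma_s$ is $(K/L)$-to-one,
$$\Big|\frac1N\sum_{i:z^0_i=k}\zeta_{iv}\Big|\le C\tau.$$
Replacing $z^0$ by $z$ adds at most $\varepsilon$. Also $V\theta^2\tau^2\le C$, because $\theta^2=O(V^{-1/2})$ and $V=O(N)$. Together these bounds give
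$$U_v\le|\theta|\varepsilon+b_v,\qquad b_v\geq0,\qquad\sum_vb_v^2\le C.$$

Separating the cases $b_v\le|\theta|\varepsilon$ and $b_v>|\theta|\varepsilon$, we obtain
$$\sum_{v\in F}U_v\min(\varepsilon,U_v)\le4n\theta^2\varepsilon^2+2\varepsilon\sum_{v\in F}b_v\le C\varepsilon\sqrt n,$$
as required.

**Comparison.** Adding all components gives
$$N\big(G(z^0,w)-G(z,w)\big)\ge N\varepsilon\,\big(c\log(1/\varepsilon)-C\big)\to\infty.$$
This contradicts near-maximality. Hence $z=z^0$ eventually, which proves the first statement of the theorem.

### C.3 Most probable variational labels

Under the optimal mean-field distribution the $z_i$ are independent, and the conclusions above apply to a draw from it.

Above the threshold, the Hamming distance to each relabeling of $\mathbf Z$ is within $o(N)$ of its mean with high probability, by Hoeffding's inequality. One of these means is therefore $o(N)$. The most probable labels are at distance at most twice this mean from that relabeling.

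Below the threshold, R3 applied to at most $2r$ views shows that two distinct label vectors defining meets of $r$ views differ in at least $cN$ positions. Divide the individuals into boundedly many groups of size less than $cN$. Resampling one group produces another draw. Both draws define meets with probability tending to one, and then they must be equal. So the labels of each group concentrate on a single value. Hence one label vector has probability tending to one. It is the most probable vector, and it defines a meet. ∎

## Appendix D. Remaining proofs

### D.1 Proof of Theorem 2

Let $S^*$ be the largest value of $S$. By (9) and compactness of the set of weights, it is attained with $Y=Z$ and no small component. Define
$$\lambda_c=\sup\Big\{\frac R{S^*-S}:\ \text{configurations with }\operatorname{err}(Y)>0\Big\}.\tag{11}$$
This is finite by Proposition 5 and (9). It is positive because $Y=X_1$, with one singleton component, gives $R=h_L$.

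If $\lambda_c<\lambda<\infty$, every configuration with positive error has $\lambda S+R<\lambda S^*$. So all maximizers have zero error.

If $\lambda<\lambda_c$, some configuration has value $\lambda S^*+d$ with $d>0$. Every maximizer then has $R\ge d$, and hence $\operatorname{err}(Y)\ge d/C$.

Proposition 3 concludes in both cases. The case $\lambda=\infty$ is Theorem 3 with $m=1$. ∎

### D.2 Proof of Corollary 1

Take a configuration with $K'$ clusters and $Q'$ components. Add an independent view $X_{M+1}$ in a new singleton component. Split a cluster of probability at least $1/K'$ according to whether $X_{M+1}=1$.

By Jensen's inequality, no existing term of $S$ or $R$ decreases. The new component gains at least $(K'L)^{-2}\log L$. So the maximum of $\lambda S+R$ is strictly larger for $(K'+1,Q'+1)$ than for $(K',Q')$.

By Appendix A.1 and Proposition 3, both criteria increase by order $N^2$ between these two pairs. As the grid is finite, the result follows. ∎

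### D.3 Proof of Theorem 3

**Consistency.** Since $(V\theta^2)^2\ge mV\theta^4$, we have $V\theta^2\to\infty$. For $m\le n\le V$, the error in (3) divided by $V\theta^4$ is at most
$$C\Big(\theta^2+\frac1{\sqrt V|\theta|}+\frac1{V\theta^2}+\frac1{mV\theta^4}\Big)\to0.$$
Extract a limit $(Z,Y,a)$ as in Proposition 3, treating all components as large. Then
$$\frac{G(z,w)}{V\theta^4}\to S(Y,a),\qquad\frac{G(\mathbf Z,w)}{V\theta^4}\to S(Z,a).$$
The pair $(\mathbf Z,w)$ satisfies the restriction, and $NV\theta^4\to\infty$ by $\mathcal A2$. Near-maximality therefore gives $S(Y,a)\ge S(Z,a)$. By (9), $\operatorname{err}(Y)=0$.

**Lower bound.** We use the standard two-point argument. Give the estimator $\mathbf W$ and all the labels $\mathbf X$, and condition on $\mathbf W$. Let $P_k$ be the law of $(X_{iv})_{v}$ given $Z_i=k$. Then $\mathrm{KL}(P_1\|P_2)\le CV\theta^2$, and
$$\sum_x\min(P_1(x),P_2(x))\ge\tfrac12e^{-\mathrm{KL}(P_1\|P_2)}$$
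(Tsybakov, 2009, Lemma 2.6). So the independent variables $1-\max_k\mathbb P(Z_i=k\mid\mathbf X,\mathbf W)$ have mean at least $3c$, for some $c>0$. With probability tending to one, their sum is at least $2cN$.

Given $(\mathbf X,\mathbf W)$ and any randomness of the estimator, the $Z_i$ are independent. For each permutation, the number of errors is thus a sum of independent indicators with mean at least $2cN$. Hoeffding's inequality and a union bound over the $K!$ permutations give $\mathbb P(\operatorname{err}(\hat z)\ge c)\to1$. ∎
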